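# The Spectral Sensitivity of Latent Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Virk, Mazaheri and Wu (2026) recover the law of latent treatment effects as the spectral measure of an observable operator, assuming that two proxies are independent within latent classes. We ask how much of this law survives when the proxies are slightly dependent. Let $\delta$ be their residual correlation divided by the strength of their shared signal. For every continuous $f$ and every number $k\ge2$ of classes, the worst-case width of the identified set for $\mathbb E f(\tau(U))$ equals, up to universal constants, the modulus of continuity of $f$ *as a function of symmetric $k\times k$ matrices*. The width is therefore $O(\delta)$, uniformly in $k$, exactly when $f$ is operator Lipschitz. Over all $k$, it has order $\delta$ for the average effect, $\delta\log\log(1/\delta)$ for the gain from ideal targeting, and $\delta\log(1/\delta)$ for the whole law in Wasserstein distance. The last result also closes a gap left by Aleksandrov and Peller in the perturbation theory of Lipschitz functions. One semidefinite estimator attains all of these rates without an eigengap and without knowing $\delta$.

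## 1 Introduction

*A century of independent errors.* Spearman (1904) showed how to see through the noise in a mental test: measure twice, and suppose that the two errors are unrelated. Lazarsfeld (1950) made the same supposition the foundation of latent class analysis. Hui and Walter (1980) used it to estimate the error rates of two tuberculosis tests without knowing who was infected. Yet two tests given to one patient can fail for the same reason, and Vacek (1985) showed that the estimates are then biased.

Proxy methods in causal inference inherit this assumption. Two proxies that are independent given a hidden confounder $U$ can identify the average treatment effect (Kuroki and Pearl, 2014; Miao et al., 2018). Mazaheri, Squires and Uhler (2025) identified the whole law of the classwise effect $\tau(U)$. Virk, Mazaheri and Wu (2026), hereafter VMW, then showed that this law is the spectral measure of one observable $k\times k$ operator $Q$:
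$$\mathbb E f(\tau(U))=a^\top f(Q)\,c .$$

Which of these spectral summaries can be trusted when independence is only approximate? Under a violation of relative size $\delta$, every eigenvalue of $Q$ stays within $O(\delta)$ of a true effect. One might expect every Lipschitz summary to move by $O(\delta)$ as well. This fails uniformly in $k$, because the masses move too. We show that the loss of identification is governed by
$$\Omega_{f,k}(\delta)=\sup\bigl\{\|f(S)-f(S')\| : \|S-S'\|\le\delta\bigr\},\tag{1}$$
where $S,S'$ range over real symmetric $k\times k$ matrices of norm at most one. The lower bounds hold for every procedure, including those that use the full observable distribution.

| Target | Worst-case width of the identified set |
|---|---|
| Average effect, or any fixed moment | $\delta$ |
| Gain from treating only the classes that benefit | $\delta\min\{\log k,\ \log\log(1/\delta)\}$ |
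| Effect law, in Wasserstein distance $W_1$ | $\delta\min\{\log k,\ \log(1/\delta)\}$ |
| Share in harmed classes, under a margin condition | $\delta\min\{k,\ \log(1/\delta)\}$ |

**Contributions.** **First**, we prove that the causal sensitivity of every continuous summary is equivalent to (1). The constants do not depend on $f$, on $k$, on the proxy dimensions, or on any eigengap or condition number.

**Second**, we establish the rates in the table. The lower bounds already hold with strong proxies, on data that fit the independent-proxy model exactly.

**Third**, we construct a Lipschitz function whose operator modulus of continuity has order $\delta\log(1/\delta)$. This matches the upper bound of Aleksandrov and Peller (2010) and improves their lower bound $\delta\sqrt{\log(1/\delta)}$ (2011).

**Lastly**, we give one estimator that attains all the rates, together with a finite-sample guarantee. By contrast, eigendecomposition followed by simplex projection can have constant error under arbitrarily weak dependence.

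## 2 Related Work

**Latent Treatment Effects.** Kuroki and Pearl (2014) introduced eigendecomposition of proxy moments to causal inference. Deaner (2023) studies the distribution of effects across latent strata. Guo et al. (2025) compare decomposition and bridge methods, and Saha et al. (2026) treat categorical confounding as mixture learning. Our model, compressed operator and anchor pair are those of VMW. Their guarantee for mixture weights assumes exact conditional independence and an eigengap.

**Violations of Proximal Assumptions.** Cobzaru et al. (2022) and Huang and McCartan (2025) derive bias formulas for proximal estimators of average effects in linear settings. We bound what any estimator can learn about nonlinear summaries of the effect law.

**Stability of Mixture Decompositions.** Anandkumar et al. (2012) and Bhaskara et al. (2014) give perturbation bounds for multi-view mixtures, with polynomial dependence on $k$ and on separation parameters. Wu and Yang (2020) dispense with separation in Gaussian mixtures by combining Wasserstein loss with a semidefinite projection of scalar moments. Our estimator is similar in spirit but acts on the operator. Searching over inner products by linear matrix inequalities is standard in control theory (Boyd et al., 1994).

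**Operator Lipschitz Functions.** Farforovskaya (1968, 1972) connected transport distances between spectral measures with functions of operators, and showed that Lipschitz functions need not be operator Lipschitz. The absolute value is the classical example (McIntosh, 1971; Kato, 1973; Davies, 1988), and our lower bound for targeting uses its standard Hilbert-matrix argument. We take upper bounds on (1) from Aleksandrov and Peller (2010, 2011). Their 2011 paper leaves open whether the full logarithm is needed for Lipschitz functions, and we know of no later resolution. Their 2016 survey covers the divided-difference and commutator techniques that we adapt in Lemmas B.1 and B.2 and in Section 5.

## 3 Preliminaries

We observe a treatment $T\in\{0,1\}$, a bounded outcome $Y$, and square-integrable proxies $Z\in\mathbb R^{d_z}$ and $X\in\mathbb R^{d_x}$, with anchor $X_1=1$. Both arms have positive probability. The latent class $U\in\{1,\dots,k\}$ has probabilities $p_u>0$. As in VMW, the number of classes is known. Write $\tau(u)=\mathbb E[Y^{(1)}-Y^{(0)}\mid U=u]$, and call the law $\nu$ of $\tau(U)$ the *effect law*. We scale the outcome so that $|Y|\le1$ and $|\tau(u)|\le1$.

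The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_k$ is the $k$th singular value. A *contraction* is a real matrix of operator norm at most one. For a symmetric $S$ and a unit vector $v$, the spectral measure $\nu[S,v]$ is defined by $\int f\,d\nu[S,v]=v^\top f(S)v$.

The symbols $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve only universal constants. Throughout, $f$ is a continuous real function on $[-1,1]$, and $0<\delta\le\delta_0$ for a sufficiently small universal constant $\delta_0\le1/240$.

### 3.1 Structural Causal Assumptions

**Assumption 1 (Proxy Causal Structure).** We have $Y=Y^{(T)}$, $Y^{(t)}\perp T\mid U$, $X\perp(T,Y)\mid U$, and $Z\perp Y\mid(T,U)$.

**Assumption 2 (Residual Dependence).** Conditionally on $(U,T,Y)$, every square-integrable function of $X$ has correlation at most $\varepsilon$ with every square-integrable function of $Z$.

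At $\varepsilon=0$, these two assumptions together are exactly the causal structure of VMW.

### 3.2 Matrix Definitions and Approximate Factorization

Let $B$ and $A_t$ have columns $\mathbb E[X\mid U=u]$ and $\mathbb E[Z\mid U=u,T=t]$. Let $D_U$, $D_{U|t}$, $D_{Y|t}$ and $D_\tau$ be diagonal with entries $p_u$, $\Pr(U=u\mid T=t)$, $\mathbb E[Y^{(t)}\mid U=u]$ and $\tau(u)$. Put
$$\bar B=BD_U^{1/2},\qquad \bar A_t=A_tD_{U|t}D_U^{-1/2}.$$

**Assumption 3 (Proxy Strength).** In each arm, the average within-class covariance matrix of each proxy is at most the identity. For some $\sigma\in(0,1]$, the matrices $\bar B,\bar A_0,\bar A_1$ have $k$th singular value at least $\sigma$.

The first sentence fixes the units of the proxies. The second quantifies richness and latent positivity. Let $\mathcal M(k,\sigma,\delta)$ be the set of $k$-class models satisfying Assumptions 1–3 with $\varepsilon=\delta\sigma^2$.

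The observable inputs are $M_t=\mathbb E[ZX^\top\mid T=t]$, $N_t=\mathbb E[YZX^\top\mid T=t]$ and $\mu=\mathbb E X$. In this model class they satisfy
$$\|M_t-\bar A_t\bar B^\top\|\le\delta\sigma^2,\qquad \|N_t-\bar A_tD_{Y|t}\bar B^\top\|\le\delta\sigma^2,\qquad\|\mu-\bar B\sqrt p\,\|\le\delta\sigma^2.\tag{2}$$
Indeed, the first two differences are the arm-specific means of $\mathrm{Cov}(Z,X\mid U,T,Y)$ and of $Y$ times this covariance. Assumptions 2 and 3 and Cauchy–Schwarz bound both by $\varepsilon$. The third difference is zero in the population.

**Definition 1 (Observable Triple).** Let $V$ contain the top $k$ right singular vectors of the matrix obtained by stacking $M_0$ on $M_1$. Set
$$Q=(M_1V)^\dagger N_1V-(M_0V)^\dagger N_0V,\qquad a=V^\top\mu,\qquad c=\frac{V^\top e_1}{a^\top V^\top e_1}.$$

These are the compressed difference operator and anchor pair of VMW, with $c$ rescaled so that $a^\top c=1$.

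**Definition 2 (Sensitivity).** Two models are *equivalent* if they give the same law of $(X,Z,T,Y)$. Define
$$\mathcal S_f(k,\sigma,\delta)=\sup\Bigl|\int f\,d\nu-\int f\,d\nu'\Bigr|,$$
where the supremum runs over $j\le k$ and over the effect laws $\nu,\nu'$ of equivalent models in $\mathcal M(j,\sigma,\delta)$.

Even with unlimited data, every estimator has worst-case error at least $\mathcal S_f/2$.

## 4 The Geometry of Residual Dependence

### 4.1 Approximate Symmetry

Under exact independence, $Q$ is symmetric in an unobserved inner product. An approximate form of this property survives dependence.

**Definition 3 (Compatibility).** A law $\nu$ is *$\gamma$-compatible* with $(Q,a,c)$ if there are an invertible $R$, a symmetric contraction $S$ and a unit vector $v$ such that
$$\|RQR^{-1}-S\|\le\gamma,\qquad Rc=v,\qquad R^\top v=a,\qquad\nu=\nu[S,v].$$

**Theorem 4.1 (Approximate Spectral Structure).** *Under Assumptions 1 and 3, let $M_t,N_t,\mu$ be any inputs satisfying (2). Then their triple is well defined, and the effect law is $C\delta$-compatible with it.*

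### 4.2 Aligning Two Latent Explanations

Two explanations of the same triple may use inner products that are very far apart. Comparing them through their change of basis would introduce its condition number. We avoid this by projecting onto the graph of that change of basis, a classical device in the study of pairs of subspaces (Halmos, 1969).

**Theorem 4.2 (Contractive Alignment).** *Suppose $(R,S,v)$ and $(R',S',v')$ both witness $\gamma$-compatibility with one triple. Then there is a contraction $W$ with*
$$Wv=v',\qquad W^\top v'=v,\qquad\|WS-S'W\|\le2\gamma.$$
*Consequently, if the matrices have size at most $k$, where $k\ge2$,*
$$\Bigl|\int f\,d\nu[S,v]-\int f\,d\nu[S',v']\Bigr|\le12\,\Omega_{f,k}(\gamma).$$

## 5 Spectral Characterization of Sensitivity

Section 4 turns two equivalent causal models into a matrix perturbation. The converse also holds: after a small correction, every symmetric matrix perturbation is realized by two equivalent causal models.

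**Theorem 5.1 (Operator–Sensitivity Equivalence).** *For every continuous $f$, every $k\ge2$ and every $\delta\le\delta_0$,*
$$\sup_{0<\sigma\le1}\mathcal S_f(k,\sigma,\delta)\ \asymp\ \Omega_{f,k}(\delta).$$

The lower bound in this generality may use weak proxies. Our next result applies at fixed proxy strength. For a law $\nu$ with distinct atoms $\tau_u\in[-1,1]$ and masses $p_u$, define
$$L_{uw}=\frac{f(\tau_u)-f(\tau_w)}{\tau_u-\tau_w}\ \ (u\ne w),\qquad L_{uu}=0,\qquad\Lambda(f,\nu)=\bigl\|\bigl(\sqrt{p_up_w}\,L_{uw}\bigr)_{u,w}\bigr\|_*.$$

**Proposition 5.2 (Divided-Difference Lower Bound).** *Let $\nu$ have $k\ge2$ atoms, separated by at least $g$ and each of mass at least $q$. If $\sigma\le1/4$ and $\delta\le gq/6$, then*
$$\mathcal S_f(k,\sigma,\delta)\gtrsim\delta\,\Lambda(f,\nu).$$

A function is *operator Lipschitz* if $\|f\|_{\rm OL}=\sup_{k\ge1,\,r>0}\Omega_{f,k}(r)/r$ is finite.

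**Theorem 5.3 (Linear Sensitivity).** *For every fixed $\sigma\le1/4$,*
$$\sup_{k\ge2,\ \delta\le\delta_0}\frac{\mathcal S_f(k,\sigma,\delta)}{\delta}\ \asymp\ \|f\|_{\rm OL}.$$
*In particular, the sensitivity is $O(\delta)$ uniformly in $k$ if and only if $f$ is operator Lipschitz.*

**Remark 1 (Undetectable Violations).** In each pair of models used for our lower bounds, one model has exactly independent proxies. No specification test can distinguish it from the other.

## 6 Targeting, Transport and Harm

We use three published estimates. For symmetric $k\times k$ contractions with $\|S-S'\|=r>0$ and a $1$-Lipschitz $f$,
$$\|f(S)-f(S')\|\lesssim r\log(2e/r),\qquad\|f(S)-f(S')\|\lesssim r(1+\log k),\tag{3}$$
$$\bigl\||S|-|S'|\bigr\|\lesssim r\log\bigl(2+\log(2/r)\bigr).\tag{4}$$
The first is from Aleksandrov and Peller (2010), and the other two are from Aleksandrov and Peller (2011). We also use the classical fact that $C^2$ functions on an interval are operator Lipschitz (see Aleksandrov and Peller, 2016).

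**Theorem 6.1 (Sharp Sensitivity Rates).** *Let $k\ge2$ and $\sigma\le1/4$.*

1. *If $f$ is nonconstant and $C^2$, then $\mathcal S_f(k,\sigma,\delta)/\delta$ lies between two positive constants depending only on $f$.*
2. *If $f(x)=\max(x,0)$, then $\mathcal S_f(k,\sigma,\delta)\asymp\delta\min\{\log k,\log\log(1/\delta)\}$.*
3. *The worst-case $W_1$ diameter of the identified set is*
$$\sup_{\mathrm{Lip}(f)\le1}\mathcal S_f(k,\sigma,\delta)\asymp\delta\min\{\log k,\log(1/\delta)\}.$$
*One function attains this order for all $k$, $\sigma$ and $\delta$.*

In part 2, $\mathbb E\max(\tau(U),0)$ is the gain from treating exactly the classes that benefit, relative to treating nobody. The function in part 3 reverses the sign of every other digit on a Cantor set. Its divided differences alternate in sign from one scale to the next, and each scale adds a constant to $\Lambda$.

**Corollary 6.2 (Sharpness of the Aleksandrov–Peller Bound).** *There is a bounded $1$-Lipschitz function $f$ on $\mathbb R$ with $\sup_k\Omega_{f,k}(\delta)\gtrsim\delta\log(1/\delta)$ for every $\delta\le\delta_0$.*

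The share of the population in harmed classes is a discontinuous summary, so it calls for a margin condition. Under that condition, moving each effect by $\delta$ would change the share by $O(\delta)$. Residual dependence can change it by more.

**Theorem 6.3 (Share in Harmed Classes).** *Let $\nu,\nu'$ be the effect laws of equivalent models in $\mathcal M(k,\sigma,\delta)$. If $\nu([-r,r])\le\kappa r$ for all $r>0$, then*
$$\bigl|\nu([-1,0))-\nu'([-1,0))\bigr|\lesssim\kappa\,\delta\min\{k,\log(1/\delta)\}.$$
*For $\kappa=4$, $k\ge2$ and $\sigma\le1/4$, this order is attained by a pair with at most $k$ classes.*

## 7 Finite-Sample Estimation and Guarantees

The algorithm of VMW diagonalizes $Q$, normalizes the eigenvectors by the anchor, and projects the resulting weights onto the simplex. Outside the separated regime covered by their theorem, it can fail even when all eigenvalues are real.

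**Proposition 7.1 (Instability of Projected Weights).** *For every $\delta$ there is a model in $\mathcal M(3,1/4,\delta)$, with distinct effects and all $p_u\ge1/5$, such that the population operator has distinct real eigenvalues and Algorithm 1 of VMW, run on population moments, returns a law at $W_1$ distance at least $1/3$ from $\nu$.*

We instead find the inner product in which $Q$ is closest to symmetric. At level $\gamma$, we seek symmetric $k\times k$ matrices $G,H$ with
$$G\succ0,\qquad Gc=a,\qquad-G\preceq H\preceq G,\qquad\begin{pmatrix}\gamma G&GQ-H\\(GQ-H)^\top&\gamma G\end{pmatrix}\succeq0.\tag{5}$$
For fixed $\gamma$ this is a semidefinite feasibility problem. Let $\gamma_\star$ be the infimum of the feasible levels. Algorithm A.1 takes a feasible pair at a level within a numerical tolerance of $\gamma_\star$ and returns
$$\widehat\nu=\nu\bigl[G^{-1/2}HG^{-1/2},\,G^{1/2}c\bigr].$$
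This is a probability law on $[-1,1]$ with at most $k$ atoms. Computing it requires no knowledge of $\sigma$, $\delta$ or $f$.

**Theorem 7.2 (Simultaneous Recovery).** *Consider a model in $\mathcal M(k,\sigma,\delta)$ with $k\ge2$.*

1. *With population inputs and tolerance at most $\delta$, for all continuous $f$,*
$$\Bigl|\int f\,d\widehat\nu-\int f\,d\nu\Bigr|\lesssim\Omega_{f,k}(\delta).$$
*Under its margin condition, the upper bound of Theorem 6.3 also holds with $\nu'=\widehat\nu$.*
2. *Suppose $\|X\|\le b$ and $\|ZX^\top\|\le b$ almost surely. For $n$ i.i.d. observations and $\eta\in(0,1)$, put $\pi_0=\min_t\Pr(T=t)$ and*
$$\delta_n=\delta+\frac{Cb}{\sigma^2}\sqrt{\frac{\log(16(d_x+d_z)/\eta)}{n\pi_0}}.$$
*If $\delta_n\le\delta_0$, then with empirical inputs and tolerance $1/n$, part 1 holds with $\delta_n$ in place of $\delta$, with probability at least $1-\eta$.*

**Remark 2 (A Quantitative Diagnostic).** In the population, $\gamma_\star\lesssim\delta$ by Theorem 4.1. Every eigenvalue of $Q$ has imaginary part at most $\gamma_\star$ in absolute value. Thus $\gamma_\star$ refines the complex-eigenvalue diagnostic of VMW into an observable lower bound on the violation, up to a universal constant.

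## 8 Discussion and Future Directions

When the proxies are slightly dependent, the effect law behaves like the spectral measure of a matrix known to within $\delta$ in operator norm. Adding latent classes then costs nothing for smooth summaries and at most a logarithm for Lipschitz ones. A kink, such as the one created by a treatment decision, already makes an extra factor unavoidable.

These are worst-case results, and we have neither optimized the constants nor evaluated the estimator numerically. We have not determined whether the lower bound of Theorem 5.1 holds for every $f$ and $\delta$ at one fixed proxy strength. It would also be useful to compute the exact identified interval at a given observable law, and to treat joint effect laws for several treatments.

## Appendix A: Algorithm

**Algorithm A.1 (Symmetrized Spectral Estimator).** The inputs are $M_t,N_t,\mu$, the number $k$ of classes, and a tolerance.

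1. Form $(Q,a,c)$ as in Definition 1.
2. By bisection, find a pair $(G,H)$ satisfying (5) at a level within the tolerance of $\gamma_\star$. The pair $G=aa^\top+I-cc^\top/\|c\|^2$, $H=0$ is feasible at all large levels.
3. Compute orthonormal eigenpairs $(\widehat\tau_u,o_u)$ of $G^{-1/2}HG^{-1/2}$.
4. Return the atoms $\widehat\tau_u$ with masses $(o_u^\top G^{1/2}c)^2$.

## Appendix B: Proofs and Auxiliary Lemmas

Write $\omega=\Omega_{f,1}$ for the ordinary modulus of continuity of $f$, and $[K,S]=KS-SK$. Each model below is specified by a law of $(U,T,Y,X,Z)$. Its potential outcomes are drawn from the laws of $Y\mid U,T=t$, independently of $T$ given $U$.

### Auxiliary Lemmas

**Lemma B.1 (Elementary estimates).** *The modulus $\Omega_{f,k}(r)$ is nondecreasing in $k$ and $r$, and $\Omega_{f,k}(mr)\le m\,\Omega_{f,k}(r)$ for positive integers $m$. If $S,S'$ are symmetric contractions with $\|S-S'\|_F\le\delta$, then $\|f(S)-f(S')\|\le4\omega(\delta)$.*

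*Proof.* For the first claims, pad the matrices with zeros and subdivide the segment from $S$ to $S'$. Next, let $(\tau_u,o_u)$ and $(\tau'_w,o'_w)$ be orthonormal eigenpairs of $S$ and $S'$. For every function $h$,
$$o_u^\top\bigl(h(S)-h(S')\bigr)o'_w=\bigl(h(\tau_u)-h(\tau'_w)\bigr)\,o_u^\top o'_w.\tag{6}$$
Hence $\|h(S)-h(S')\|_F\le\mathrm{Lip}(h)\|S-S'\|_F$. Let $h$ interpolate $f$ linearly on a grid with mesh in $[\delta/2,\delta]$. Then $\|f-h\|_\infty\le\omega(\delta)$ and $\mathrm{Lip}(h)\le2\omega(\delta)/\delta$, which gives the claim. ∎

**Lemma B.2 (Approximate intertwiners).** *Let $k\ge2$, and let $S,S'$ be symmetric contractions of size at most $k$. If $\|W\|\le1$ and $\|WS-S'W\|\le r$, then $\|Wf(S)-f(S')W\|\le6\,\Omega_{f,k}(r)$.*

*Proof.* Suppose first that the two sizes sum to at most $k$. Put
$$\mathbf S=S\oplus S',\qquad K=\begin{pmatrix}0&-W^\top\\W&0\end{pmatrix},\qquad O=2(I+K)^{-1}-I.$$
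Since $K$ is skew-symmetric, $O$ is orthogonal, and the singular values of $I+K$ lie in $[1,\sqrt2]$. For every matrix $F$ we have $[O,F]=-2(I+K)^{-1}[K,F](I+K)^{-1}$, so
$$\|[K,F]\|\le\|[O,F]\|\le2\|[K,F]\|.$$
Taking $F=\mathbf S$ gives $\|O\mathbf SO^\top-\mathbf S\|\le2r$. Taking $F=f(\mathbf S)$ gives
$$\|Wf(S)-f(S')W\|\le\|f(O\mathbf SO^\top)-f(\mathbf S)\|\le2\,\Omega_{f,k}(r).$$

In general, split each eigenbasis into at most three groups of size at most $\lfloor k/2\rfloor$. The special case applies to each resulting block of $W$. A $3\times3$ block matrix has norm at most three times its largest block norm. ∎

**Lemma B.3 (A trial with a prescribed operator).** *Let $S$ be a symmetric $k\times k$ contraction with orthonormal eigenpairs $(\tau_u,o_u)$, where $o_u=\sqrt{p_u}\,(1,\phi_u)$ and $p_u>0$. Let $\rho$ be a finitely supported law on $\mathbb R^{k-1}$ with mean zero and identity covariance. Let $E$ be a $(k-1)\times(k-1)$ matrix with $\|E\|\le\delta/2$. Suppose that*
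$$\sigma\,\xi^\top\phi_u\ge-\tfrac12,\qquad\sigma^2|\zeta^\top E\xi|\le\tfrac14\qquad\text{for all $u$ and all }\xi,\zeta\in\operatorname{supp}\rho.\tag{7}$$
*Then some model in $\mathcal M(k,\sigma,\delta)$ has effect law $\nu[S,e_1]$ and an observable law determined by $\rho$, $\sigma$ and $\widetilde S=S+(0\oplus E)$. With $\Sigma=\operatorname{diag}(1,\sigma,\dots,\sigma)$, its moments are*
$$M_t=\Sigma^2,\qquad N_t=(t-\tfrac12)\,\Sigma\widetilde S\Sigma,\qquad\mu=e_1.$$
*If $E=0$, its proxies are conditionally independent.*

*Proof.* Draw $U\sim p$. For $t\in\{0,1\}$ and $y\in\{\pm1\}$, put $s=(t-\frac12)y$ and
$$\Pr(T=t,Y=y\mid U=u)=\tfrac14(1+s\tau_u).$$
Then $T$ is a fair coin independent of $U$, and the effect in class $u$ is $\tau_u$. Let $X=(1,\xi)$ and $Z=(1,\zeta)$. Given $(u,t,y)$, let $(\xi,\zeta)$ have the following density with respect to $\rho\otimes\rho$:
$$(1+\sigma\xi^\top\phi_u)(1+\sigma\zeta^\top\phi_u)+\frac{s}{1+s\tau_u}\,\sigma^2\zeta^\top E\xi.$$
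Since $|s/(1+s\tau_u)|\le1$, this is nonnegative by (7). Its marginal densities are $1+\sigma\xi^\top\phi_u$ and $1+\sigma\zeta^\top\phi_u$, so Assumption 1 holds.

These marginal densities are at least $1/2$. If $h(\xi)$ has conditional mean zero, Bessel's inequality therefore gives
$$\Bigl\|\int h\,\xi\,d\rho\Bigr\|^2\le\int h^2\,d\rho\le2\operatorname{Var}(h\mid U=u).$$
The conditional covariance of $h(\xi)$ and $h'(\zeta)$ has absolute value at most $\sigma^2\|E\|\,\|\int h\xi\,d\rho\|\,\|\int h'\zeta\,d\rho\|$. Hence Assumption 2 holds with $\varepsilon=2\sigma^2\|E\|\le\delta\sigma^2$.

Because $\sum_uo_uo_u^\top=I$ and $\sum_u\tau_uo_uo_u^\top=S$, summing over $u$ gives the observable density
$$\tfrac14\,(\Sigma Z)^\top(I+s\widetilde S)(\Sigma X).$$
This yields the stated moments, and shows that each proxy has identity second-moment matrix in each arm. Finally, $\bar B=\bar A_t=\Sigma\,[o_1\cdots o_k]$, so Assumption 3 holds. ∎

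**Lemma B.4 (Equivalent trials).** *Let $S,S'$ be symmetric $k\times k$ contractions, with $k\ge2$. Let $v$ be a unit vector, and suppose $Sv=S'v$ and $\|S-S'\|\le\delta/2$. Then $\nu[S,v]$ and $\nu[S',v]$ are the effect laws of equivalent models in $\mathcal M(k,\sigma,\delta)$ in each of the following cases.*

1. *The vector $v$ is cyclic for both matrices, and $\sigma$ is sufficiently small.*
2. *The law $\nu[S,v]$ has $k$ atoms, separated by at least $g$ and each of mass at least $q$, with $\delta\le gq/3$ and $\sigma\le1/4$.*

*Proof.* Rotate so that $v=e_1$. Then $S-S'=0\oplus E$ for some $E$. In case 1 every eigenvector has nonzero first coordinate, so we may write the two eigenbases as $o_u=\sqrt{p_u}(1,\phi_u)$ and $o'_u=\sqrt{p'_u}(1,\phi'_u)$. Let $\rho$ put mass $p_u$ on $\phi_u$. It has mean zero and identity covariance because $\sum_uo_uo_u^\top=I$. Apply Lemma B.3 to $(S,0)$ and to $(S',E)$. Both have $\widetilde S=S$, and (7) holds for small $\sigma$.

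In case 2 we use the same construction and verify (7) directly. By Weyl's inequality, the ordered eigenvalues satisfy $|\tau'_u-\tau_u|\le\delta/2$. Since $(S-\tau'_uI)o'_u=(S-S')o'_u$, the component of $o'_u$ orthogonal to $o_u$ has norm at most $\delta/(2g-\delta)$. With a suitable sign, it follows that $\|o'_u-o_u\|\le\delta/g\le q/2$. Hence $e_1^\top o'_u\ge\sqrt q/2$, and for all $u,w$,
$$1+\phi_w^\top\phi'_u=\frac{o_w^\top o'_u}{(e_1^\top o_w)(e_1^\top o'_u)}\ge-1.$$
Also $1+\phi_w^\top\phi_u\ge0$. This proves the first part of (7) for both models. For the second part, $\|\phi_w\|^2\le1/q$ gives $|\zeta^\top E\xi|\le\delta/(2q)\le1/3$. ∎

**Lemma B.5 (Shifting a homogeneous effect).** *If $k\ge2$ and $\sigma\le1/4$, then $\mathcal S_f(k,\sigma,\delta)\ge\omega(\delta)/160$.*

*Proof.* Let $U$ be uniform on $\{\pm1\}$. Write $s=2T-1$, $X=(1,\xi)$ and $Z=(1,\zeta)$, with $Y,\xi,\zeta\in\{\pm1\}$. Fix $|m|\le0.52$ and $\beta=6\sigma/5$. For $\lambda\in[1,1+\delta/4]$, put $\alpha=1/(10\lambda)$ and
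$$\Pr(s,y\mid u)=\tfrac14\bigl[1+msy+\alpha u\,(s+(m-1)y)\bigr],$$
$$\Pr(\xi,\zeta\mid u,s,y)=\tfrac14\bigl[1+\lambda\beta u(\xi+\zeta)+\beta^2\xi\zeta\bigr].$$
These probabilities are positive and satisfy Assumption 1. After their product is averaged over $u$, the parameter $\lambda$ appears only through $\alpha\lambda=1/10$. All values of $\lambda$ therefore give equivalent models.

The conditional correlation of $\xi$ and $\zeta$ has absolute value
$$\frac{\beta^2(\lambda^2-1)}{1-\lambda^2\beta^2}\le4\sigma^2(\lambda-1)\le\delta\sigma^2.$$
The within-class variances are at most one, $\sigma_2(\bar B)=\lambda\beta$, and $\sigma_2(\bar A_t)\ge(1-\alpha)\lambda\beta\ge\sigma$. Each model thus lies in $\mathcal M(2,\sigma,\delta)$.

Since $\mathbb E[Y\mid u,s]=ms-\alpha u/(1+\alpha us)$, both classes have effect
$$2m+\frac{2}{100\lambda^2-1}.$$
Its derivative in $\lambda$ is at most $-1/40$. Given $\theta>\theta'$ in $[-1,1]$ with $\theta-\theta'\le\delta/160$, choose $m=\theta/2-1/99$. Then $\lambda=1$ gives effect $\theta$, and another admissible $\lambda$ gives $\theta'$. Hence $\mathcal S_f\ge\omega(\delta/160)\ge\omega(\delta)/160$. ∎

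**Lemma B.6 (Fixing the anchor).** *Let $S,S'$ be symmetric contractions with $\|S-S'\|\le\delta/2$, and let $v$ be a unit vector. Put $S_1=(1-\delta)S$. There is a symmetric $S_2$ with $\|S_2\|<1$, $S_2v=S_1v$ and $\|S_1-S_2\|\le\delta/2$, such that*
$$|v^\top(f(S)-f(S'))v|\le|v^\top(f(S_1)-f(S_2))v|+6\omega(\delta).$$

*Proof.* Let $E=S'-S$, $P=I-vv^\top$ and $S_2=(1-\delta)(S+PEP)$. The three stated properties are immediate. Rescaling $S$ or $S'$ by $1-\delta$ changes its image under $f$ by at most $\omega(\delta)$. Moreover $\|E-PEP\|_F\le\sqrt2\|Ev\|\le\delta$, so Lemma B.1 gives $\|f((1-\delta)S')-f(S_2)\|\le4\omega(\delta)$. ∎

### A. Proof of Theorem 4.1

Let $M$ stack $M_0,M_1$ and let $\bar A$ stack $\bar A_0,\bar A_1$. Then $\sigma_k(\bar A)\ge\sqrt2\sigma$ and $\|M-\bar A\bar B^\top\|\le\sqrt2\delta\sigma^2$. As $\bar A\bar B^\top$ has rank $k$, we also have $\|M(I-VV^\top)\|\le\sqrt2\delta\sigma^2$. Therefore
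$$\|\bar B^\top(I-VV^\top)\|\le2\delta\sigma.\tag{8}$$
It follows that $R_0=\bar B^\top V$ has $\sigma_k(R_0)\ge\sigma/2$.

Put $\widetilde A_t=M_tVR_0^{-1}$. By (2),
$$\|\widetilde A_t-\bar A_t\|\le2\delta\sigma,\qquad\|N_tVR_0^{-1}-\widetilde A_tD_{Y|t}\|\le4\delta\sigma.$$
Thus $\sigma_k(\widetilde A_t)\ge\sigma/2$ and $(M_tV)^\dagger=R_0^{-1}\widetilde A_t^\dagger$. Multiplying the second difference by $\widetilde A_t^\dagger$ and subtracting the two arms gives
$$\|R_0QR_0^{-1}-D_\tau\|\le16\delta.$$

It remains to match the anchors exactly. Let $v=\sqrt p=\bar B^\top e_1$ and $\tilde a=R_0^{-\top}a$. By (2) and (8), both $\tilde a$ and $R_0V^\top e_1$ lie within $2\delta$ of $v$. Their inner product is $a^\top V^\top e_1=1+O(\delta)$, so $c$ is well defined. The vector $\tilde c=R_0c$ satisfies $\|\tilde c-v\|\lesssim\delta$ and $\tilde a^\top\tilde c=1$. Define
$$R_1=v\tilde a^\top+(I-vv^\top)(I-\tilde c\tilde a^\top).$$
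Then $R_1\tilde c=v$, $R_1^\top v=\tilde a$ and $\|R_1-I\|\lesssim\delta$. For small $\delta_0$, the matrix $R=R_1R_0$ is invertible, with $Rc=v$, $R^\top v=a$ and $\|RQR^{-1}-D_\tau\|\lesssim\delta$. Finally, $\nu=\nu[D_\tau,v]$. ∎

### B. Proof of Theorem 4.2

Let $P$ be the orthogonal projection onto the subspace $\mathcal G$ of all vectors $(Rh,R'h)$, and let $\mathbf S=S\oplus S'$. The matrix $RQR^{-1}\oplus R'QR'^{-1}$ preserves $\mathcal G$ and lies within $\gamma$ of $\mathbf S$. Hence $\|(I-P)\mathbf SP\|\le\gamma$. Since $\mathbf S$ is symmetric, $\|[P,\mathbf S]\|\le\gamma$.

The vector $(v,v')=(Rc,R'c)$ lies in $\mathcal G$. The vector $(v,-v')$ is orthogonal to $\mathcal G$, because $R^\top v=a=R'^\top v'$. The reflection $2P-I$ therefore exchanges $(v,0)$ and $(0,v')$.

Let $W$ be the lower-left block of this reflection. It is a contraction with $Wv=v'$ and $W^\top v'=v$. The matrix $WS-S'W$ is a block of $2[P,\mathbf S]$, so its norm is at most $2\gamma$. Finally,
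$$v^\top f(S)v-v'^\top f(S')v'=v'^\top\bigl(Wf(S)-f(S')W\bigr)v,$$
and Lemmas B.1 and B.2 give the stated bound. ∎

### C. Proof of Theorem 5.1

Equivalent models with the same number of classes share an observable triple. The upper bound follows from Theorems 4.1 and 4.2 and Lemma B.1.

For the lower bound, take symmetric $k\times k$ contractions with $\|S-S'\|\le\delta/2$. Choose a unit vector $v$ with $|v^\top(f(S)-f(S'))v|=\|f(S)-f(S')\|$, and obtain $S_1,S_2$ from Lemma B.6.

Fix a symmetric $J$ for which $v$ is cyclic. For $i=1,2$, the determinant with columns $(S_i+xJ)^jv$, $0\le j<k$, is a polynomial in $x$. Its leading coefficient is the corresponding determinant for $J$, which is nonzero. For all small $x\ne0$, the matrices $S_1+xJ$ and $S_2+xJ$ therefore satisfy case 1 of Lemma B.4. Letting $x\to0$ gives
$$\|f(S)-f(S')\|\le\sup_\sigma\mathcal S_f(k,\sigma,\delta)+6\omega(\delta).$$
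Lemma B.5 absorbs the last term, and $\Omega_{f,k}(\delta)\le2\Omega_{f,k}(\delta/2)$ completes the proof. ∎

### D. Proofs of Proposition 5.2 and Theorem 5.3

*Proof of Proposition 5.2.* Let $D=\operatorname{diag}(\tau_u)$, $v=\sqrt p$ and $\Lambda=\Lambda(f,\nu)$. By duality, some symmetric contraction has trace pairing $\Lambda$ with $(\sqrt{p_up_w}L_{uw})$. Removing its diagonal and dividing by two gives a symmetric contraction $E$ with zero diagonal and
$$v^\top(E\circ L)v=\Lambda/2,$$
where $\circ$ is the entrywise product. Define a skew-symmetric $K$ by $K_{uw}=\delta E_{uw}/(2(\tau_w-\tau_u))$ for $u\ne w$. Then
$$[K,D]=\tfrac\delta2E,\qquad[K,f(D)]=\tfrac\delta2E\circ L,\qquad\|K\|\le\frac{\delta\sqrt k}{2g}.$$
The atoms are at least $\delta$ apart, so $|L_{uw}|\le2\omega(\delta)/\delta$. Hence $\|[K,f(D)]\|\le\sqrt k\,\omega(\delta)$.

Put $S'=e^KDe^{-K}$. For every function $h$,
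$$h(S')-h(D)=\int_0^1e^{xK}[K,h(D)]e^{-xK}\,dx.$$
Taking $h$ to be the identity gives $\|S'-D\|\le\delta/2$. Taking $h=f$, and using $\|e^{-xK}v-v\|\le\|K\|$ and $\delta k/g\le1/6$, gives
$$v^\top(f(S')-f(D))v\ge\delta\Lambda/4-\omega(\delta).$$

Apply Lemma B.6 to $(D,S',v)$. The law $\nu[S_1,v]$ has masses $p_u$ and gaps at least $g/2$, so case 2 of Lemma B.4 applies. We obtain $\delta\Lambda/4\le\mathcal S_f(k,\sigma,\delta)+7\omega(\delta)$, and Lemma B.5 finishes the proof. ∎

*Proof of Theorem 5.3.* Let $\Theta$ denote the supremum on the left. Theorem 5.1 gives $\Theta\lesssim\|f\|_{\rm OL}$. Conversely, Proposition 5.2 with small $\delta$ gives $\Lambda(f,\nu)\lesssim\Theta$ for every finitely supported $\nu$.

Let $S,S'$ be symmetric contractions with simple, disjoint spectra. Let $x,y$ be unit vectors whose coordinates $x_u,y_w$ in the respective eigenbases are nonzero. By (6) and duality,
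$$|x^\top(f(S)-f(S'))y|\le\|S-S'\|\,\Bigl\|\Bigl(x_u\,\frac{f(\tau_u)-f(\tau'_w)}{\tau_u-\tau'_w}\,y_w\Bigr)_{u,w}\Bigr\|_*.$$
Let $\nu$ put mass $x_u^2/2$ on $\tau_u$ and mass $y_w^2/2$ on $\tau'_w$. Up to signs of rows and columns, the last matrix is twice a submatrix of the one defining $\Lambda(f,\nu)$. Its nuclear norm is therefore $O(\Theta)$. Such $S,S',x,y$ are dense, so $\|f\|_{\rm OL}\lesssim\Theta$. ∎

### E. Proofs of Theorem 6.1 and Corollary 6.2

All upper bounds follow from Theorem 5.1, the estimates quoted in Section 6, and $\max(x,0)=(x+|x|)/2$. The lower bound in part 1 follows from Lemma B.5 and $\omega(\delta)\ge\omega(2)/\lceil2/\delta\rceil$.

*Lower bound in part 2.* Set
$$m=\min\bigl\{\lfloor k/2\rfloor,\ \lfloor\log_4(1/(6\delta))\rfloor\bigr\}\ge1.\tag{9}$$
Let $\nu$ be uniform on $\{\pm2^{-j}:1\le j\le m\}$. Its gaps and masses are at least $2^{-m}$, so Proposition 5.2 applies. The divided difference between $2^{-i}$ and $-2^{-j}$ is $1/(1+2^{i-j})$.

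By Hilbert's inequality, the matrix with entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. Pairing it with this block of divided differences gives
$$\Lambda(f,\nu)\ge\frac1{2\pi m}\sum_{l=1}^{m-1}\frac{m-l}{l}\cdot\frac{2^l-1}{2^l+1}\ge\frac{\log m-1}{6\pi}.$$
Together with Lemma B.5, this yields $\mathcal S_f\gtrsim\delta\max\{1,\log m-1\}$, which has the required order.

*Lower bound in part 3.* For binary sequences $s$, define
$$\tau_s=\sum_{j\ge1}s_j20^{-j},\qquad f_\star(\tau_s)=\sum_{j\ge1}(-1)^js_j20^{-j}.$$
Suppose $s,s'$ first differ in position $j$, with $s_j=1$ and $s'_j=0$. Then
$$\frac{f_\star(\tau_s)-f_\star(\tau_{s'})}{\tau_s-\tau_{s'}}=(-1)^j\,\frac{1+\alpha_s-\alpha_{s'}}{1+\beta_s-\beta_{s'}},\tag{10}$$
where $\alpha_s=\sum_{i>j}s_i(-20)^{j-i}$ and $\beta_s=\sum_{i>j}s_i20^{j-i}$. Both are at most $1/19$ in absolute value, so $f_\star$ is $2$-Lipschitz on the Cantor set $\{\tau_s\}$. Extend it linearly across the gaps and by constants outside the convex hull.

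Set $m=\min\{\lfloor\log_2k\rfloor,\lfloor\log_{40}(1/(6\delta))\rfloor\}\ge1$. Let $\nu$ be uniform on the $2^m$ points $\tau_s$ with $s_j=0$ for $j>m$. Its gaps are at least $20^{-m}$ and its masses equal $2^{-m}$, so Proposition 5.2 applies. We claim that $\Lambda(f_\star,\nu)=2^{-m}\|L\|_*\ge m/4$.

First consider the leading term of (10). Let $L_0$ have zero diagonal, and entry $(-1)^j$ when $s,s'$ first differ at $j$. Let $\Pi_j$ be the orthogonal projection onto functions of the first $j$ digits. The matrix that indicates agreement in those digits is $2^{m-j}\Pi_j$, so
$$2^{-m}L_0=\sum_{j=1}^m(-1)^j\bigl(2^{1-j}\Pi_{j-1}-2^{-j}\Pi_j\bigr).$$
For $1\le i\le m$, the range of $\Pi_i-\Pi_{i-1}$ has dimension $2^{i-1}$. On this range the matrix acts as the scalar
$$(-1)^{i+1}2^{-i}+\sum_{j=i+1}^m(-1)^j2^{-j}.$$
The alternating sum is either empty or has the sign of the first term. The scalar therefore has absolute value at least $2^{-i}$, and $2^{-m}\|L_0\|_*\ge m/2$.

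Next consider the remainder. Fix $j$ and a common prefix of length $j-1$. Let $F$ be the corresponding block of $(-1)^j(L-L_0)$, with rows $s_j=1$ and columns $s'_j=0$. Index both by the remaining $m-j$ digits, and let $D_\alpha,D_\beta$ be the diagonal matrices of the $\alpha_s$ and $\beta_s$. Equation (10) says that
$$F+D_\beta F-FD_\beta=(D_\alpha-D_\beta)\mathbf 1\mathbf 1^\top-\mathbf 1\mathbf 1^\top(D_\alpha-D_\beta).$$
Taking nuclear norms gives $\frac{17}{19}\|F\|_*\le\frac4{19}2^{m-j}$. There are $2^j$ such blocks at level $j$, counting transposes. Hence $2^{-m}\|L-L_0\|_*\le4m/17$, and
$$\Lambda(f_\star,\nu)\ge\frac m2-\frac{4m}{17}\ge\frac m4.$$

Proposition 5.2 now proves part 3 with the single function $f_\star/2$. The supremum over $1$-Lipschitz functions is the $W_1$ diameter by Kantorovich duality. Taking $k\ge1/\delta$ and applying the upper bound of Theorem 5.1 proves Corollary 6.2. ∎

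### F. Proof of Theorem 6.3

*Upper bound.* Theorems 4.1 and 4.2 give $S,S',v,v',W$ with $\|WS-S'W\|\le\gamma$, where $\gamma=C\delta$. Define a signed measure on the plane by
$$\Gamma(I\times J)=v'^\top\mathbf 1_I(S')\,W\,\mathbf 1_J(S)\,v.$$
Its marginals are $\nu'$ and $\nu$. If $I$ is a bounded interval and $J$ is a set at distance $d$ from it, then
$$|\Gamma(I\times J)|\le\sqrt{\nu'(I)\nu(J)}\,\min\{1,\gamma/d\}.\tag{11}$$
This is the argument of Davis and Kahan (1970). Translate both matrices so that $I$ has center $0$ and half-length $\ell$. Then $F=\mathbf 1_I(S')W\mathbf 1_J(S)$ satisfies $\|F\|\le1$ and $(\ell+d)\|F\|\le\|FS\|\le\gamma+\ell\|F\|$, which proves (11).

We first transfer the margin condition to $\nu'$. Let $r\ge\gamma$ and $I=[-r,r]$. Split the second coordinate into $[-2r,2r]$ and the sets $\{2^jr<|y|\le2^{j+1}r\}$ for $j\ge1$. By (11),
$$\nu'(I)\le\sqrt{\nu'(I)}\,\Bigl(\sqrt{2\kappa r}+\sum_{j\ge1}\frac{\sqrt{2^{j+1}\kappa r}}{2^j-1}\Bigr),$$
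so $\nu'([-r,r])\lesssim\kappa r$.

The difference of the two shares equals
$$\Gamma\bigl([0,\infty)\times(-\infty,0)\bigr)-\Gamma\bigl((-\infty,0)\times[0,\infty)\bigr).$$
Divide each quadrant into the square $\max(|x|,|y|)\le\gamma$ and the shells $r<\max(|x|,|y|)\le2r$, for $r=\gamma,2\gamma,4\gamma,\dots$. The square contributes $O(\kappa\gamma)$. Each shell consists of two rectangles $I\times J$ whose sides lie in $[-2r,2r]$ at distance at least $r$ from each other. By (11), each shell also contributes $O(\kappa\gamma)$. At most $\min\{2k,\lceil\log_2(1/\gamma)\rceil\}$ shells meet the support of $\Gamma$, which proves the bound.

*Lower bound.* Take $m$ from (9), and put $w_j=2^{-j}/(1-2^{-m})$. Let
$$S=\bigoplus_{j=1}^m\begin{pmatrix}0&2^{-j}\\2^{-j}&0\end{pmatrix},\qquad S'=\bigoplus_{j=1}^m\begin{pmatrix}0&2^{-j}\\2^{-j}&\delta/2\end{pmatrix},\qquad v=\bigoplus_{j=1}^m\begin{pmatrix}\sqrt{w_j}\\0\end{pmatrix}.$$
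The law $\nu[S,v]$ satisfies the margin condition with $\kappa=4$. Its gaps are at least $2^{-m}$ and its masses at least $2^{-m-1}$, so case 2 of Lemma B.4 applies.

In block $j$, the mass on the negative eigenvalue is $w_j/2$ under $S$. Under $S'$ it is
$$\frac{w_j}2\Bigl(1+\frac{\delta/2}{\sqrt{\delta^2/4+4^{1-j}}}\Bigr)\ge\frac{w_j}2+\frac\delta{12}.$$
The two shares therefore differ by at least $m\delta/12$. ∎

### G. Proofs of Proposition 7.1 and Theorem 7.2

*Proof of Proposition 7.1.* For small $h\in(0,\delta/6]$, $s\in\{\pm1\}$ and $\theta\in[0,2]$, put $b=\frac12+\theta h$ and
$$J_{s,\theta}=\begin{pmatrix}0&\frac12&0\\\frac12&0&h\\0&sh&b\end{pmatrix}.$$
Then $e_1^\top(zI-J_{s,\theta})^{-1}e_1=n(z)/d(z)$, where
$$n(z)=z(z-b)-sh^2,\qquad d(z)=z\,n(z)-(z-b)/4.$$
A common root would have to equal $b$, and $n(b)\ne0$, so these polynomials are coprime. As $h\to0$, one root of $d$ tends to $-1/2$. The other two are governed by the limits
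$$h^{-1}n(\tfrac12+hw)\to\tfrac12(w-\theta),\qquad h^{-2}d(\tfrac12+hw)\to w^2-\theta w-\tfrac s2.$$

Take $S=J_{1,0}$. Its spectral measure at $e_1$ has two distinct atoms near $1/2$, with masses tending to $1/4$, and one atom near $-1/2$, with mass tending to $1/2$. Apply Lemma B.3 with $\widetilde S=J_{-1,\theta}$, with $\sigma=1/4$, and with $\rho$ putting mass $p_u$ on $\phi_u$. For small $h$ we have $\|E\|\le3h$, $\xi^\top\phi_u\ge-1$ and $\|\xi\|^2\le5$, so (7) holds. Up to an orthogonal change of basis, the observable triple is $(\Sigma^{-1}J_{-1,\theta}\Sigma,e_1,e_1)$.

When the roots of $d$ are simple, they are the eigenvalues computed by the algorithm. Its raw weights are the residues of $n/d$. Indeed, if the rows of $F$ are left eigenvectors normalized by $Fc=\mathbf 1$, then the raw weight vector is $F^{-\top}a$, and these are the coefficients in the partial fraction expansion of $a^\top(zI-Q)^{-1}c$.

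Fix a small $h$ and $s=-1$. The two roots near $1/2$ are nonreal at $\theta=0$, and real and distinct at $\theta=2$. Let $\theta_\star$ be the largest parameter at which they coincide. For $\theta>\theta_\star$, all three roots are real and distinct.

As $\theta\downarrow\theta_\star$, the two residues near $1/2$ diverge, because $n$ does not vanish at the double root. The third residue stays bounded and the three sum to one, so the divergent ones have opposite signs. Once one coordinate exceeds the others by at least one, the simplex projection is the corresponding vertex. The algorithm then returns a point mass near $1/2$. Its $W_1$ distance from $\nu$ tends to $1/2$ as $h\to0$. ∎

*Proof of Theorem 7.2.* Given a solution of (5), put $R=G^{1/2}$, $S=G^{-1/2}HG^{-1/2}$ and $v=G^{1/2}c$. Then $\|v\|^2=a^\top c=1$, $R^\top v=a$ and $\|S\|\le1$. The block inequality is equivalent to $\|RQR^{-1}-S\|\le\gamma$. Thus $\widehat\nu$ is $\gamma$-compatible with the triple.

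Conversely, any witness $(R,S,v)$ of $\gamma$-compatibility gives the solution $G=R^\top R$, $H=R^\top SR$ of (5). Theorem 4.1 therefore implies $\gamma_\star\lesssim\delta$, so both $\nu$ and $\widehat\nu$ are $C\delta$-compatible with the same triple. Theorem 4.2 proves the bound for continuous $f$. The proof of the upper bound in Theorem 6.3 uses only compatibility, so it applies as well. This proves part 1.

For part 2, write $\ell=\log(16(d_x+d_z)/\eta)$. The concentration lemmas in Appendix B of VMW use only boundedness and i.i.d. sampling. They show that if $n\pi_0\ge C\ell$, then with probability at least $1-\eta$ the four empirical moment matrices and the empirical mean all lie within $Cb\sqrt{\ell/(n\pi_0)}$ of their population values. Since $b\ge1$, the sample-size condition follows from $\delta_n\le\delta_0$ once the constant in $\delta_n$ is large enough. On this event, (2) holds with $\delta_n$ in place of $\delta$. Part 1 used the inputs only through (2), and $1/n\le\delta_n$, so the result follows. ∎
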